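# Worst-Case Convergence Rates for Cumulative Probability Models with Vanishing Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative probability models (CPMs) fit a linear transformation model to a continuous outcome by ordinal regression. Li, Tian, Zeng and Shepherd showed that the estimates converge at rate $n^{-1/2}$ when the outcome is first censored at two fixed bounds. Their main conditions are bounded covariates and a smooth error density whose tails are monotone, with hazards bounded away from zero. We determine what remains true under the same conditions when the censored fraction is zero or tends to zero. The estimated coefficients then have error $O(n^{-1/3}\log n)$ almost surely, and the exponent $1/3$ cannot be improved. However slowly the fraction vanishes, there is a correctly specified model with two covariates in which the error exceeds $n^{-1/3}\log^{-11}n$ along a sequence of sample sizes. We also give an explicit link with finite Fisher information for which, in an uncensored two-sample comparison with no effect, the estimated coefficient has order $n^{-3/7}$ and the likelihood ratio statistic has order $n^{1/7}$, up to logarithmic factors. The links in both examples are specially constructed.

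## 1 Introduction

A linear transformation model states that an unknown increasing function of the outcome follows a linear model with a known error distribution. Liu et al. (2017) fit this model by giving each distinct outcome its own ordinal category. The resulting cumulative probability model (CPM) has almost as many intercepts as observations, so its large-sample behavior is not covered by parametric theory.

For time-to-event outcomes, nonparametric maximum likelihood is known to be efficient when follow-up is restricted to a bounded interval (Murphy et al., 1997; Zeng and Lin, 2007). For uncensored outcomes, Bickel and Ritov (1997) showed under regularity conditions that ranks and covariates retain all the information about the coefficients, and Hoff and Basu (2026) recently complemented this with a result for binary probit outcomes. Those two results concern the rank likelihood, which integrates over the latent values. A CPM instead maximizes over its intercepts.

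Li et al. (2023) proved that CPM estimates are consistent and asymptotically normal if the outcome is censored at two fixed bounds. Their simulations showed almost no difference between light censoring and no censoring, but they left open whether the bounds can be removed. Recent methods built on CPMs still appeal to their result for bounded outcomes (Wu et al., 2026). One might hope that the bounds could at least recede slowly as the sample grows.

In this paper we show that, under the conditions of Li et al., they cannot. For every sequence of censored fractions tending to zero, including no censoring, the worst-case rate of the CPM coefficients is $n^{-1/3}$ up to logarithmic factors. Consistency survives, but root-$n$ consistency does not. We then give an explicit two-sample model with finite Fisher information in which the uncensored likelihood ratio test rejects a true null hypothesis with probability tending to one.

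The cube-root example rests on the incidental parameter bias of Neyman and Scott (1948). Slow rates for likelihood-type estimators are known in very large nonparametric classes (Birgé and Massart, 1993) and in constructed problems with many nuisance parameters (Andresen, 2014). Here they arise in a fixed CPM, where discarding some of the information in the tails restores the parametric rate.

## 2 Method

### 2.1 Cumulative Probability Models

We observe $n$ independent copies of an outcome $Y$ and a covariate vector $Z\in\mathbb R^p$ satisfying
$$
T=A_0(Y)=\beta_0^TZ+\epsilon. \tag{1}
$$
The transformation $A_0$ is non-decreasing and unknown. The error $\epsilon$ is independent of $Z$ and has known distribution function $G$ and density $g$. We refer to $G$ as the link. Any intercept is absorbed into $A_0$. We write $P_Z$ for the law of $Z$, and $F$ and $f$ for the distribution function and density of $T$.

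### 2.2 Cumulative Probability Models with Vanishing Censoring

Let $0\le\rho_n<1/2$. We censor the outcome at its population quantiles of levels $\rho_n$ and $1-\rho_n$, and write $t_-$ and $t_+$ for the corresponding quantiles of $T$. The choice $\rho_n=0$ means no censoring.

Index the observations in increasing order of the censored outcome, keeping tied observations in sampling order. A CPM divides the real line into consecutive cells, one for each distinct outcome. Let $\alpha_i$ denote the cutpoint, if there is one, with exactly $i$ observations below it. Let $I_i$ be the cell of observation $i$, and $d_i$ the number of observations sharing that cell. The log-likelihood is
$$
l_n(\beta,\alpha)=\sum_{i=1}^n\log\Big\{\frac n{d_i}\int_{I_i}g(x-\beta^TZ_i)\,dx\Big\}. \tag{2}
$$
The factors $n/d_i$ only serve to make $\max_\alpha l_n(0,\alpha)=0$.

Let $(\hat\beta,\hat\alpha)$ maximize (2) over all cutpoints and over $\beta$ in a compact set $B$. A maximizer exists by compactness of the extended real line, and our results hold for every maximizer. The estimate $\hat A(y)$ is the cutpoint separating the outcomes at most $y$ from the rest.

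### 2.3 Asymptotic Results

We use the conditions of Li et al. (2023).

**Condition 1.** The density $g$ is positive and twice continuously differentiable. For some $M>0$, $xg'(x)<0$ whenever $|x|\ge M$. Also,
$$
\liminf_{x\to\infty}\frac{g(x)}{1-G(x)}>0,\qquad \liminf_{x\to-\infty}\frac{g(x)}{G(x)}>0.
$$

**Condition 2.** The vector $Z$ is bounded with non-singular covariance matrix, and $\beta_0\in B$. We let $m$ be a bound for $|\beta^TZ|$ over $\beta\in B$.

**Condition 3.** The transformation $A_0$ has a continuous derivative on $\mathbb R$.

Under these conditions, with censoring at fixed bounds $L<U$ such that $P(L<Y<U)>0$, their Theorem 2 states that $n^{1/2}(\hat\beta-\beta_0,\hat A-A_0)$ has a tight Gaussian limit, with $\hat A$ restricted to $[L,U]$. We use that theorem only for comparison.

**Theorem 1.** *Suppose Conditions 1–3 hold and $\rho_n\to0$. With probability one, for every fixed $L<U$,*
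$$
\|\hat\beta-\beta_0\|+\sup_{y\in[L,U]}|\hat A(y)-A_0(y)|=O(n^{-1/3}\log n).
$$

The proof is in Appendix A.1. Condition 1 places no bound on the derivatives of $\log g$ in the tails, so the proof does not expand the score. It uses monotonicity of the tails to show that, after a small regularization, the conditional law of $Z$ given $T=x$ has total variation $O(\log n)$ as a function of $x$.

The next theorem shows that the exponent is exact.

**Theorem 2.** *Let $\rho_n\to0$ be any sequence, possibly identically zero, and let $M\ge1$. Take $\beta_0=(1,0)^T$, $B=[0,2]\times[-1,1]$ and $A_0(y)=y$. There exist an infinitely differentiable link, equal to the logistic link on $(-\infty,M]$, a covariate law on $[0,1]^2$, and sample sizes $n_1<n_2<\cdots$ with the following properties. Conditions 1–3 hold, and with probability one,*
$$
\|\hat\beta-\beta_0\|>n^{-1/3}\log^{-11}n\qquad\text{at } n=n_j \text{ for all large } j.
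$$

Thus, for each sequence $\rho_n\to0$, the almost sure bound
$$
\limsup_{n\to\infty}\frac{\log\|\hat\beta-\beta_0\|}{\log n}\le-\frac13
$$
holds in every model satisfying Conditions 1–3, and it is an equality in one of them. Enlarging $B$ does not help, because a maximizer close to $\beta_0$ would also maximize over $B$.

The proof is in Appendix A.2. A sharp drop far in the tail of $g$ acts, at suitable sample sizes, like an upper edge for each covariate stratum. The CPM places each fitted edge at the largest outcome of its stratum. This is too low, and more so for rare strata. We use almost $n^{1/3}$ strata, alternately rare and common, and let the second covariate mark the rare ones. Its coefficient absorbs the accumulated bias.

## 3 Example: Comparing Two Samples

Theorem 2 uses a tailored covariate law and a subsequence of sample sizes, and it does not control the Fisher information of the link. Root-$n$ consistency can fail without any of these features.

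Let $g_L$ be the logistic density. Let $\chi$ be an infinitely differentiable non-decreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$
g(x)\propto g_L(x)e^{-\Lambda(x)},\qquad
\Lambda(x)=\sum_{j\ge10}\frac1j\,\chi\Big(\frac{x-\log j}{w_j}\Big),\qquad w_j=\frac{\log^2j}{j^3}. \tag{3}
$$
The function $\Lambda$ is smooth, non-decreasing and zero below $\log10$. Hence $g'(x)$ has the sign of $-x$, the left tail is proportional to the logistic tail, and the right hazard is at least the logistic hazard. Condition 1 therefore holds.

For $x\ge0$ we have $\Lambda(x)=x+O(1)$, so $g(x)\asymp e^{-2x}$. The intervals $[\log j,\log j+w_j]$ are disjoint, which gives
$$
\int\frac{g'^2}{g}\le2+C\sum_{j\ge10}\frac1{j^4w_j}<\infty.
$$

**Theorem 3.** *Use the link (3), any $A_0$ satisfying Condition 3, and no censoring. Let $Z=\pm1$ with equal probabilities, $\beta_0=0$ and $B=[-1,1]$. With probability tending to one,*
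$$
\frac{n^{-3/7}}{\log^3n}\le|\hat\beta|\le n^{-3/7}\log n,\qquad
\frac{n^{1/7}}{\log^2n}\le2l_n(\hat\beta,\hat\alpha)\le n^{1/7}\log n.
$$

Here $2l_n(\hat\beta,\hat\alpha)$ is the likelihood ratio statistic for $\beta=0$. The test that refers it to $\chi^2_1$ therefore has type I error tending to one, although the two groups have the same outcome distribution.

The proof is in Appendix A.3. When $\beta\ne0$, each small drop in $g$ creates a short window in which one group is favored. The cutpoints can move about $n^{1/7}$ of these windows onto stretches of the ordered sample where that group happens to be more frequent.

## 4 Discussion

The two theorems of Li et al. depend on censoring in different ways. Consistency of the coefficients, and of the transformation on compact intervals, does not need it. The root-$n$ limit does need it, and no vanishing censored fraction is enough. Any extension of that limit to uncensored data must add assumptions, and finite Fisher information is not a sufficient addition.

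Our lower bounds concern the CPM estimator and are not minimax bounds, since censoring at fixed bounds gives rate $n^{-1/2}$ in the same models. The examples rely on increasingly sharp drops in the error density. They give no evidence against the logit, probit or complementary log-log links, for which we do not claim that Theorem 1 is sharp. The effect in Theorem 3 also grows slowly and need not be visible at ordinary sample sizes.

Two gaps remain. The logarithmic factors in Theorems 1 and 2 do not match. For uncensored models with finite Fisher information, our results place the worst-case exponent between $1/3$ and $3/7$ without identifying it.

## 5 Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, $n$ is sufficiently large, and $r_n=n^{-1/3}\log n$. DKW stands for the Dvoretzky–Kiefer–Wolfowitz inequality.

### A.1 Proof of Theorem 1

Appendix A.2 needs the result under the following weaker assumption on the link.

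**(W)** The density $g$ is non-decreasing on $(-\infty,-M]$ and non-increasing on $[M,\infty)$. It is positive and Lipschitz on $[-M-2m-3,\,M+2m+3]$, and $g(x)\le Ce^{-c|x|}$.

Condition 1 implies (W): the hazard bounds make both tails of $G$ exponentially small, and monotonicity transfers this to $g$.

**Proposition 1.** *Assume (W), Condition 2 and $\rho_n\to0$. With probability $1-O(n^{-2})$, every maximizer satisfies*
$$
\|\hat\beta-\beta_0\|+\max_i|F(\hat\alpha_i)-i/n|\le Cr_n, \tag{A.1}
$$
*where the maximum runs over the cutpoints. The constants depend on $P_Z$ only through a bound on $\|Z\|$ and a lower bound on the eigenvalues of its covariance matrix.*

Theorem 1 follows from the Borel–Cantelli lemma. Indeed, uniformly for $y\in[L,U]$, DKW gives $\hat A(y)=\hat\alpha_i$ with $i/n=F\{A_0(y)\}+O(r_n)$, and under Condition 1 the density $f$ is bounded below on compact sets.

We prove the proposition by (I) bounding the maximum likelihood from below, (II) bounding the likelihood uniformly from above, and (III) comparing the bounds. Step (II) adapts the bracketing approach to likelihood ratios of Wong and Shen (1995).

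Put $h=n^{-2/3}\log n$, so that $nh\log n=nr_n^2$, and put $D=M+m+1$. Let $\mathcal F$ be generated by the censored values of the $T_i$. Given $\mathcal F$, the $Z_i$ are independent. Their densities $q_{0i}(z)$ with respect to $P_Z$ are
$$
\frac{g(T_i-\beta_0^Tz)}{f(T_i)},\qquad\frac{G(t_--\beta_0^Tz)}{\rho_n},\qquad\frac{1-G(t_+-\beta_0^Tz)}{\rho_n}
$$
for uncensored, left-censored and right-censored observations, respectively. Let $l_0=\sum_i\log q_{0i}(Z_i)$.

**Proof of (I).** We show that with probability $1-O(n^{-2})$,
$$
\max_\alpha l_n(\beta_0,\alpha)\ge l_0-Cnr_n^2. \tag{A.2}
$$

Let $V_i=F(T_i)$. Divide $(\rho_n,1-\rho_n)$ into $K=\lceil n^{1/3}\rceil$ equal bins. Cut each bin into as many equal pieces as it has observations, and assign the pieces to the observations in order. With the stated probability, the following hold.

- Every bin count lies between $n/(2K)$ and $2n/K$, by Bernstein's inequality.
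- Every point of the piece of observation $i$ is within $h$ of $V_i$, by DKW within each bin.
- The counts $N_k$ of the bins and the censored classes satisfy $\sum_kN_k\log(N_k/EN_k)\le CK\log n$. Indeed, there are at most $(n+1)^{K+2}$ count vectors, and each has probability at most $\exp\{-\sum_k N_k\log(N_k/EN_k)\}$.
- Every $f(T_i)\ge n^{-6}$, because $P\{f(T)<n^{-6}\}\le n^{-3}\int f^{1/2}$.

Let $1/C_1=\min\{F(D)-F(0),\,F(0)-F(-D)\}$. Contract all the pieces toward $F(0)$ by the factor $1-C_1h$, and map them by $F^{-1}$. Give the rest of the line to the two end cells. The cells of censored observations then contain the true censored regions.

Let $x$ be in the resulting piece of an uncensored observation $i$. If $T_i\ge D$, the choice of $C_1$ gives $D-1\le x\le T_i$, so $g(x-\beta_0^TZ_i)\ge g(\epsilon_i)$. The case $T_i\le-D$ is symmetric. If $|T_i|<D$, then $|x-T_i|\le Ch$, and $\log g$ is Lipschitz on the relevant range. In all cases,
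$$
\frac{g(x-\beta_0^TZ_i)}{f(x)}\ge q_{0i}(Z_i)\,e^{-Ch-\omega_i},
$$
where $\omega_i$ is the oscillation of $\log\max(f\circ F^{-1},n^{-6})$ within distance $(1+C_1)h$ of $V_i$.

That function has total variation $O(\log n)$, since $f$ is monotone on each side outside $[-D,D]$ and $\log f$ is Lipschitz inside. Each point lies in $O(nh)$ of the neighborhoods, so $\sum_i\omega_i\le Cnh\log n$. Integrating the last display against $dF$ over each piece gives
$$
l_n(\beta_0,\alpha)-l_0\ge-\sum_kN_k\log(N_k/EN_k)-Cnh-\sum_i\omega_i,
$$
which proves (A.2).

**Proof of (II).** Choose a set of $O(n^p)$ points of $B$ such that every $\beta\in B$ has a neighbor $\beta'$ in the set with $|(\beta-\beta')^TZ|\le1/n$. Let $w$ be the Cauchy density, and put
$$
\bar g(y)=\frac n2\int_{-1/n}^{1/n}\sup_{|t|\le2/n}g(y+s+t)\,ds,\qquad
k(x,z)=\frac{\bar g(x-\beta'^Tz)+w(x)/n}{c_n},
$$
where $c_n$ makes $k(\cdot,z)$ a density. Since $g$ has bounded variation, $\|\bar g-g\|_1=O(1/n)$ and $c_n=1+O(1/n)$. Also $g(x-\beta^Tz)\le c_nk(x,z)$.

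Let $\tilde f=Ek(\cdot,Z)$, with distribution function $\tilde F$. For $u=\tilde F(x)$, define
$$
q(u,z)=k(x,z)/\tilde f(x),\qquad\nu(du)=E|\partial_uq(u,Z)|\,du.
$$
Then $Eq(u,Z)=1$. We claim that
$$
\nu(0,1)\le C\log n. \tag{A.3}
$$
The range $|x|\le D$ contributes $O(1)$ by (W). For $x\ge D$, all the functions $k(\cdot,z)$ decrease, so $E|\partial_x(k/\tilde f)|\le2|\tilde f'|/\tilde f$. Since $\tilde f(n)\ge cn^{-3}$, the range $[D,n]$ contributes $O(\log n)$. For $x>n$, put $a(x)=E\bar g(x-\beta'^TZ)$. Then
$$
\frac k{\tilde f}-1=\frac{\bar g(x-\beta'^Tz)-a}{a+w/n},\qquad
E\Big|\partial_x\frac k{\tilde f}\Big|\le\frac{4n|a'|}w+\frac{2na|w'|}{w^2}.
$$
The last expression has integral $O(1)$ over $(n,\infty)$, because $a$ is monotone and exponentially small. The left tail is treated in the same way, and (A.3) follows. The same formula shows that $q\le1+1/n$ where $|x|>n$.

For parameters with positive likelihood, set
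$$
\Delta_i=\frac{\tilde F(I_i)}{d_i},\qquad\tau=\sum_i\Big|\Delta_i-\frac1n\Big|,\qquad
\bar q_i(z)=\frac{\int_{I_i}k(x,z)\,dx}{\tilde F(I_i)}.
$$
The $\Delta_i$ sum to one, so Pinsker's inequality gives
$$
l_n(\beta,\alpha)\le C-n\tau^2/2+\sum_i\log\bar q_i(Z_i). \tag{A.4}
$$

We next construct a short list of envelopes $Q_i\ge\bar q_i$. Round $\tau$ up to a positive multiple $t$ of $1/n$. Let $u_i=\Delta_1+\cdots+\Delta_i$, and let $v$ be the piecewise linear function with $v(u_i)=i/n$ for $0\le i\le n$. Then $v(u)-u$ is a difference of two non-decreasing functions with values in $[0,t]$.

For any probability measure on the line, the monotone functions with values in $[0,1]$ can be covered by $\exp(C/\varepsilon)$ brackets of $L_1$ size $\varepsilon$, with $C$ universal (van der Vaart and Wellner, 1996, Theorem 2.7.5). The possible functions $v$ are therefore covered by $\exp(Ct/h)$ brackets with
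$$
\int(v^+-v^-)\,d\nu\le h\,\nu(0,1).
$$
Replacing $v^-$ and $v^+$ by the infimum and supremum of the functions $v$ they enclose makes both non-decreasing.

For an uncensored observation, put
$$
J_i=\{u\in(0,1):v^+(u)\ge(i-1)/n,\ v^-(u)\le i/n\},\qquad Q_i(z)=\sup_{u\in J_i}q(u,z).
$$
The set $J_i$ is an interval containing $(u_{i-1},u_i)$. Hence $Q_i\ge\bar q_i$ and $EQ_i(Z)\le1+\nu(J_i)$. A point $u$ lies in at most $n\{v^+(u)-v^-(u)\}+2$ of these intervals, so (A.3) gives $\sum_i\nu(J_i)\le Cnr_n^2$.

For left-censored observations, $\bar q_i(z)=u^{-1}\int_0^uq(s,z)\,ds$ with $u=\tilde F(I_i)$. If $u\ge n^{-3}$, obtain $Q_i$ by rounding $u$ up to an integer power of $1+1/n$ and multiplying the resulting average by $1+1/n$. If $u<n^{-3}$, the cell lies below $-n$, and we take $Q_i=1+1/n$. There are $O(n\log n)$ choices, each with $EQ_i(Z)=1+1/n$. Right-censored observations are handled symmetrically.

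For each $(\beta',t)$ we now have an $\mathcal F$-measurable list of at most $n^C\exp(Ct/h)$ vectors $(Q_1,\dots,Q_n)$. Each satisfies
$$
s_i:=EQ_i(Z)-1\ge0,\qquad\sum_is_i\le Cnr_n^2.
$$
Let $\tilde Q_i=Q_i/(1+s_i)$ and $j=\#\{i:T_i\le0\}$. The count $j$ is $\mathcal F$-measurable because $t_-<0<t_+$. Put
$$
\Xi=\sum_{i\le j}\Big\{Z_i-\int z\,\tilde Q_i(z)\,dP_Z(z)\Big\}.
$$
Changing measure to $\prod_i\tilde Q_i$ and applying Hoeffding's inequality gives
$$
E\Big[\exp(c\|\Xi\|^2/n)\prod_i\frac{\tilde Q_i(Z_i)}{q_{0i}(Z_i)}\,\Big|\,\mathcal F\Big]\le2.
$$
Apply Markov's inequality and a union bound over $\beta'$, $t$ and the lists. Together with (A.4), this shows that with probability $1-O(n^{-2})$, all parameters satisfy
$$
\begin{aligned}
l_n(\beta,\alpha)-l_0&\le Cnr_n^2+C\tau/h-n\tau^2/2-c\|\Xi\|^2/n\\
&\le Cnr_n^2-n\tau^2/4-c\|\Xi\|^2/n.
\end{aligned} \tag{A.5}
$$
The second line uses $1/(nh^2)\le nr_n^2$.

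**Proof of (III).** By (A.2) and (A.5), every maximizer has $\tau\le Cr_n$ and $\|\Xi\|\le Cnr_n$. We also have $E|\tilde Q_i(Z)-\bar q_i(Z)|\le2s_i$ and
$$
\sum_{i\le j}\Delta_i\bar q_i(z)=G(\hat\alpha_j-\hat\beta^Tz)+O(1/n).
$$
With $\tilde Z=(1,Z^T)^T$ and the estimates held fixed in expectations, it follows that
$$
n^{-1}\sum_{i\le j}\tilde Z_i=E\{\tilde Z\,G(\hat\alpha_j-\hat\beta^TZ)\}+O(r_n).
$$
By Hoeffding's inequality, the left side is also $E\{\tilde Z\,G(-\beta_0^TZ)\}+O(r_n)$.

Take the inner product of the difference with $\theta=(\hat\alpha_j,\beta_0^T-\hat\beta^T)^T$. For $|y_0|\le m$, we have $y\{G(y_0+y)-G(y_0)\}\ge c\min(|y|,y^2)$. Condition 2 then yields
$$
c\min(\|\theta\|,\|\theta\|^2)\le Cr_n\|\theta\|,
$$
so $\|\hat\beta-\beta_0\|\le Cr_n$. Consequently $\|\tilde F-F\|_\infty\le Cr_n$. Since $|\tilde F(\hat\alpha_i)-i/n|\le\tau$, this proves (A.1). ∎

### A.2 Proof of Theorem 2

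We first use an error density that ends abruptly and a covariate law that depends on $n$. We (I) derive a score identity, (II) use it to locate the fitted edges, and (III) show that their locations force a bias. In step (IV) we build one fixed smooth model. That step uses the familiar device of successively smaller perturbations along a sparse sequence of sample sizes; compare Ritov and Bickel (1990).

Call a density $g$ *truncated at* $x_*\ge M+10$ if:

- it equals $g_L$ on $(-\infty,M]$, and is positive and infinitely differentiable on $(-\infty,x_*)$;
- it has $g'<0$ on $[M,x_*-4)$;
- it equals a constant $\gamma>0$ on $[x_*-4,x_*)$ and vanishes on $[x_*,\infty)$.

Such densities exist with $x_*=M+10$, because the logistic mass above $M$ is less than $2g_L(M)$. They satisfy (W) with $m=3$. Let $\psi=g'/g$, extended by zero from $x_*$ on. Then $\psi$ and $\psi'$ are bounded, and $E\psi(\epsilon)=\gamma$.

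Call a covariate law on $[0,1]^2$ *admissible* if it has finite support containing $(1,0)$, its atoms have distinct first coordinates, and its covariance matrix is non-singular. We write $z^{(2)}$ for the second coordinate of $z$.

Fix a truncated $g$, an admissible $P^\circ$, and $\pi\in(0,1/2]$. Choose $[a,a+3b]\subset(0,1)$, with $b>0$, containing no first coordinate of an atom of $P^\circ$. Put
$$
K=\Big\lfloor\frac{n^{1/3}}{\log^2n}\Big\rfloor,\qquad\ell=\frac b{2K},\qquad\eta=\frac{\log^8n}{n^{1/3}},\qquad\delta_n=\frac1{n^{1/3}\log^{11}n}.
$$
For $0\le k\le2K$, define points and masses by
$$
\begin{aligned}
z_k&=(a+b+k\ell,\ \eta),&\pi_k&=\pi/(3K+2)&&\text{for odd }k,\\
z_k&=(a+b+k\ell,\ 0),&\pi_k&=2\pi/(3K+2)&&\text{for even }k.
\end{aligned}
$$
Let $P^{(n)}$ be $(1-\pi)P^\circ$ plus these point masses. It is admissible for large $n$.

**Proposition 2.** *For a sample of size $n$ from the model $(g,P^{(n)})$, with $\rho_n\to0$, the probability that some maximizer has $\|\hat\beta-\beta_0\|\le\delta_n$ tends to zero.*

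Suppose there is such a maximizer. The order bounds below hold uniformly in $k$ on an event of probability tending to one, and we derive a contradiction on that event. Proposition 1 applies with fixed constants, since the covariance matrix of $P^{(n)}$ is at least half that of $P^\circ$.

Define the true and fitted edges of an atom $z$ by $e(z)=x_*+\beta_0^Tz$ and $\hat e(z)=x_*+\hat\beta^Tz$. Write $e_k=e(z_k)$ and $\hat e_k=\hat e(z_k)$, and add the endpoints
$$
e_{-1}=\hat e_{-1}=x_*+a,\qquad e_{2K+1}=\hat e_{2K+1}=x_*+a+3b.
$$
No true or fitted edge of an atom of $P^\circ$ lies between these endpoints. For $1\le k\le2K$,
$$
\hat e_k-\hat e_{k-1}=\ell\{1+O(\delta_n\eta K)\}=\ell\{1+O(K^{-1}\log^{-7}n)\}. \tag{A.6}
$$

On $[x_*-2,\infty)$, the density $f$ is a step function that drops by $\gamma P(Z=z)$ at each $e(z)$. Let $f_k$ be its value on $(e_{k-1},e_k)$. Then $f_k\ge c$ and $f_k-f_{k+1}=\gamma\pi_k\asymp1/K$.

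Let $\mu_i$ be the probability measure on the fitted cell $I_i$ with density proportional to $g(x-\hat\beta^TZ_i)$. Let $\hat H$ be the distribution function of $n^{-1}\sum_i\mu_i$. By (A.1), each compact subset of $(-\infty,x_*+1)$ is eventually covered by uncensored cells, and on it
$$
\hat H(x)=F(x)+O(r_n). \tag{A.7}
$$
Put $\hat f_k=\{\hat H(\hat e_k)-\hat H(\hat e_{k-1})\}/(\hat e_k-\hat e_{k-1})$.

**Proof of (I).** Let $t\in\{0,1\}$. Let $\phi$ be continuous and piecewise linear, with compact support in $[x_*-2,\infty)$. Suppose that for each atom $z$, either $\phi\{\hat e(z)\}=tz^{(2)}$, or every cell of an observation with covariate $z$ ends strictly below $\hat e(z)$. We claim that
$$
\int\phi'\,d\hat H=\frac tn\sum_iZ_i^{(2)}\int\psi(x-\hat\beta^TZ_i)\,d\mu_i(x). \tag{A.8}
$$

For small $|s|$, move every cutpoint by the increasing map $x\mapsto x+s\phi(x)$, and replace $\hat\beta$ by $\hat\beta+(0,st)^T$, which lies in $B$. By the assumption on $\phi$ and a change of variables, the $i$th cell probability becomes
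$$
\int_{I_i\cap(-\infty,\hat e(Z_i))}g\big(x-\hat\beta^TZ_i+s\{\phi(x)-tZ_i^{(2)}\}\big)\{1+s\phi'(x)\}\,dx.
$$
The argument of $g$ stays below $x_*$, so we may differentiate at $s=0$. Wherever $\phi(x)\ne0$, we have $x-\hat\beta^TZ_i>x_*-4$ and hence $\psi(x-\hat\beta^TZ_i)=0$. Setting the derivative of the log-likelihood to zero gives (A.8).

**Proof of (II).** Let $R_k$ be the largest rank among observations with covariate $z_k$. We show that
$$
\hat H(\hat e_k)=R_k/n,\qquad0\le k\le2K. \tag{A.9}
$$

Let $N_k$ count the $T_i$ in $(e_{k-1},e_k]$, and let $W_k=\#\{i:T_i\le e_k\}-R_k$. Given all the $T_i$, the covariates are independent, and an observation in this interval has covariate $z_k$ with probability $\gamma\pi_k/f_k$. Scan each interval downward from $e_k$, adding independent trials if it is exhausted. This couples the $W_k$ with independent geometric variables having
$$
EW_k=\frac{f_k}{\gamma\pi_k}-1,\qquad\operatorname{Var}W_k=O(K^2). \tag{A.10}
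$$
The geometric variables are all $O(K\log n)$, while $N_k\ge cn/K$. So with probability tending to one no interval is exhausted, and we identify the $W_k$ with these variables.

For $1\le k\le2K$, the definitions and Bernstein's inequality give
$$
R_k-R_{k-1}=N_k-W_k+W_{k-1},\qquad N_k=n\ell f_k+O\big(\sqrt{n\ell\log n}\big). \tag{A.11}
$$

Put $D_k=\hat H(\hat e_k)-R_k/n$ and $D_{-1}=D_{2K+1}=0$. The measure $\mu_{R_k}$ lies below $\hat e_k$, and so do all earlier $\mu_i$. Thus $D_k\ge0$.

If $D_k>0$, the cell of observation $R_k$ ends strictly below $\hat e_k$. Let $\phi_k$ be the tent function with support $[\hat e_{k-1},\hat e_{k+1}]$ and value one at $\hat e_k$. Then (A.8) applies with $t=0$ and $\phi=\phi_k$, and shows that
$$
D_k>0\quad\Longrightarrow\quad\hat f_k=\hat f_{k+1}. \tag{A.12}
$$

On the other hand, for $0\le k\le2K+1$,
$$
\hat f_k=f_k+\frac{D_k-D_{k-1}}{\hat e_k-\hat e_{k-1}}+o(1/K).
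$$
For $1\le k\le2K$, this follows from (A.6) and (A.11), because $K^3\log n/n\to0$. For the two end intervals, whose lengths are bounded below, it follows from (A.7), because $D_0$ and $D_{2K}$ are $O(r_n)$ and $Kr_n\to0$.

If the sequence $D_k$ had a positive maximum at $k$, we would obtain $\hat f_k-\hat f_{k+1}\ge\gamma\pi_k-o(1/K)>0$. This contradicts (A.12) and proves (A.9).

**Proof of (III).** We evaluate in two ways the sum
$$
S=\sum_{k\text{ odd},\,k<2K}\{(\hat f_k-\hat f_{k+1})-(f_k-f_{k+1})\}.
$$

By (A.6), (A.9) and (A.11),
$$
S=\frac1{n\ell}\Big\{\sum_{k=1}^{2K}(-1)^{k+1}(N_k-EN_k)-\sum_{k\text{ odd}}(2W_k-W_{k-1}-W_{k+1})\Big\}+O(\log^{-7}n).
$$
The first sum is $O_P(n^{1/2})=o_P(K^2)$. For odd $k$, (A.10) gives
$$
E(2W_k-W_{k-1}-W_{k+1})=\frac{2f_k-(f_{k-1}+f_{k+1})/2}{\gamma\pi_k}\ge cK.
$$
The second sum therefore has mean at least $cK^2$ and variance $O(K^3)$. Since $K^3/n\sim\log^{-6}n$, we obtain
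$$
S\le-c\log^{-6}n. \tag{A.13}
$$

For the second evaluation, use (A.8) with $t=1$. Take $\phi$ to be $\eta\sum_{k\text{ odd}}\phi_k$ plus one symmetric tent of height $z^{(2)}$, centered at $\hat e(z)$, for each atom $z\ne(1,0)$ of $P^\circ$. Give these extra tents a fixed width, small enough that their supports stay away from the edges of all other atoms. Then $\phi\{\hat e(z)\}=z^{(2)}$ for every atom.

By (A.7), each extra tent contributes $\gamma P(Z=z)z^{(2)}+O(r_n)$ to the left side of (A.8). That side therefore equals
$$
\eta S+\gamma EZ^{(2)}+O(r_n).
$$

For the right side, note that $|\psi'(x-\beta_0^Tz)|\le Cf(x)$ for all $x$ and all atoms $z$. This holds for $x\le M$ by the logistic form, and on $[M,x_*-3]$ because $f\ge c$ there. Beyond $x_*-3$, the left side vanishes. We consider the three types of observation.

- For an uncensored observation, (A.1) and DKW give $|F(x)-F(T_i)|\le Cr_n$ throughout its cell. Its integral in (A.8) is therefore $\psi(\epsilon_i)+O(r_n)$.
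- For a left-censored observation with cell $(-\infty,\hat\alpha]$, the integral is $1-G(\hat\alpha-\hat\beta^TZ_i)$, because the link is logistic there. In that region $g(x-\beta_0^Tz)\le Cf(x)$, and $|F(\hat\alpha)-F(t_-)|\le Cr_n$. So the integral differs by $O(r_n)$ from $1-G(t_--\beta_0^TZ_i)=E\{\psi(\epsilon)\mid Z=Z_i,\,T\le t_-\}$.
- Since $\rho_n\to0$, every right-censored observation has covariate $(1,0)$ and contributes zero.

Up to $O(r_n)$, the right side of (A.8) is thus an average of bounded independent variables with mean $E\{Z^{(2)}\psi(\epsilon)\}=\gamma EZ^{(2)}$. It follows that $S=O(r_n/\eta)=O(\log^{-7}n)$. This contradicts (A.13) and proves Proposition 2.

**Proof of (IV).** Start with a density $g_1$ truncated at $x_1=M+10$, the uniform law $P_0$ on $\{(0,0),(1/2,1),(1,0)\}$, and $\varepsilon_0=1/2$.

At stage $j$, apply Proposition 2 to $g_j$, with $P^\circ=P_{j-1}$ and $\pi=\varepsilon_{j-1}/2$. Choose $n_j$, larger than all earlier sample sizes, and $P_j=P^{(n_j)}$ so that the event
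$$
\max_{\|\beta-\beta_0\|\le\delta_{n_j},\ \alpha}\exp l_{n_j}(\beta,\alpha)<\max_{\beta\in B,\ \alpha}\exp l_{n_j}(\beta,\alpha) \tag{A.14}
$$
has probability at least $1-2^{-j}$ in the model $(g_j,P_j)$.

This event is stable under small changes of the model. It depends only on the ordered covariates and the numbers censored, which take finitely many values under $P_j$. For each such value, the likelihood is continuous in $g$ for the $L_1$ norm, uniformly in $(\beta,\alpha)$.

Moreover, suppose $\|g-g_j\|_1\le\varepsilon$ and $P_Z$ is within $\varepsilon$ of $P_j$ in total variation. The two distribution functions of $T$ then differ by at most $2\varepsilon$. Samples from the two models can be coupled to agree, censoring indicators included, except with probability $O(n_j\varepsilon)$. Hence there is $\varepsilon_j\le\varepsilon_{j-1}/2$ such that (A.14) has probability at least $1-2^{1-j}$ in every model within $\varepsilon_j$ of $(g_j,P_j)$, with the likelihood computed from that model's own link.

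Now choose $g_{j+1}$, truncated at $x_{j+1}=x_j+6$, such that
$$
g_{j+1}=g_j\text{ on }(-\infty,x_j-5],\qquad\|g_{j+1}-g_j\|_1\le\frac{\varepsilon_j}2,\qquad g_{j+1}(x_{j+1}-5)\le\frac{g_j(x_j-5)}2.
$$
To do so, tilt the last plateau slightly downward, round off its edge, and continue at a very small positive height, becoming constant at $x_j+2$. Restore total mass one by a small smooth correction supported inside $(x_j-5,x_j-4)$, where the derivative is strictly negative.

The densities $g_j$ converge in $L_1$ to a density $g$, and the laws $P_j$ converge in total variation to a law $P_Z$. The limiting model is within $\varepsilon_j$ of stage $j$ for every $j$. By the Borel–Cantelli lemma, (A.14) holds almost surely for all large $j$.

It remains to check the conditions. The density $g$ equals $g_j$ on $(-\infty,x_j-5]$. It is therefore positive, infinitely differentiable and logistic on $(-\infty,M]$, with $g'<0$ on $[M,\infty)$. It at least halves from each point $x_j-5$ to the next, and these points are six units apart. Hence $1-G(x)\le18g(x)$ for $x\ge x_1-5$, which gives Condition 1. The law $P_Z$ dominates a positive multiple of $P_0$, which gives Condition 2. Condition 3 is immediate. ∎

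### A.3 Proof of Theorem 3

We (I) bound the likelihood from above as a function of $\beta$, (II) construct a fit with large likelihood, and (III) compare the two. Under $\beta_0=0$, the ordered covariates $Z_i$ are independent random signs. By Theorem 1 and symmetry, it is enough to consider $0\le\beta\le Cr_n$.

Write $g(x-\beta z)=f_\beta(x)\{1+zb(x)\}$, where $f_\beta(x)=\{g(x-\beta)+g(x+\beta)\}/2$ has distribution function $F_\beta$, and
$$
b(x)=\tanh\frac{\lambda_0(x)+\Lambda(x+\beta)-\Lambda(x-\beta)}2,\qquad
\lambda_0(x)=\int_{x-\beta}^{x+\beta}\tanh(t/2)\,dt.
$$
For a function $\varphi$, let $[\varphi]_i$ be its $F_\beta$-average over cell $i$. With $\Delta_i=F_\beta(I_i)$,
$$
l_n=-\mathcal E+\sum_i\log(1+Z_i[b]_i),\qquad
\mathcal E=\sum_i\{n\Delta_i-1-\log(n\Delta_i)\}. \tag{A.15}
$$
Finite Fisher information gives
$$
\int b^2\,dF_\beta\le\int\{g^{1/2}(x-\beta)-g^{1/2}(x+\beta)\}^2dx\le C\beta^2. \tag{A.16}
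$$

Put $J_*=\lfloor n^{3/10}\rfloor$. The windows $S_j=[\log j-\beta,\ \log j+w_j+\beta]$ for $10\le j\le J_*$, together with $S_\infty=[\log(J_*+1)-\beta,\infty)$, are disjoint. Let $b_0=\tanh(\lambda_0/2)$ and $b_j=(b-b_0)1_{S_j}$, so that
$$
b=b_0+\sum_{j=10}^{J_*}b_j+b_\infty.
$$
The function $b_0$ is non-decreasing with $|b_0|\le\beta$. From (3) and $g(x)\asymp e^{-2x}$, with TV denoting total variation,
$$
\begin{gathered}
\operatorname{TV}(b_j)\le v_j:=Cj^{-1}\min(1,\beta/w_j),\qquad F_\beta(S_j)\asymp j^{-2}(\beta+w_j),\\
0\le b_\infty\le C/J_*,\qquad F_\beta(S_\infty)\le C/J_*^2.
\end{gathered} \tag{A.17}
$$
Also $|b|\le1/2$, and on that range $x-x^2\le\log(1+x)\le x-x^2/4$.

**Proof of (I).** By Hoeffding's inequality, with probability tending to one, $|\sum_{i\in I}Z_i|\le3(|I|\log n)^{1/2}$ for every interval $I$ of indices. Averaging over consecutive cells does not increase total variation. Summation by parts therefore gives, for all $\beta$ under consideration and all cutpoints,
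$$
\Big|\sum_iZ_i[b_0]_i\Big|\le C\beta\sqrt{n\log n},\qquad
\Big|\sum_iZ_i[b_j]_i\Big|\le Cv_j\sqrt{\kappa_j\log n}, \tag{A.18}
$$
where $\kappa_j$ is the number of cells meeting $S_j$.

Call a cell short if $n\Delta_i<1/2$. Each short cell contributes more than $1/6$ to $\mathcal E$. If $s_j$ counts the short cells inside $S_j$, then
$$
\kappa_j\le2+2nF_\beta(S_j)+s_j,\qquad\sum_js_j\le6\mathcal E.
$$
We have $\sum_jv_j\le C\log n$ and $\sum_jv_j^2\le C$. Splitting the next sum at $j=\beta^{-1/3}$ gives
$$
\sum_jv_jF_\beta(S_j)^{1/2}\le C\sum_jj^{-2}\min(\beta^{1/2},\beta j^{3/2})\le C\beta^{5/6}.
$$
The contribution of $b_\infty$ is at most $C\kappa_\infty/J_*\le C(n^{1/10}+\mathcal E/J_*)$. By the Cauchy–Schwarz inequality,
$$
\sum_iZ_i[b]_i\le C\Big\{\beta^{5/6}\sqrt{n\log n}+n^{1/10}+\sqrt{\mathcal E\log n}+\mathcal E/J_*\Big\}.
$$
The last two terms contribute at most $\mathcal E+C\log n$.

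At a maximizer, (A.1) shows that at least $cn$ cells lie in $(-\infty,-1]$, where $b=b_0\le-c\beta$. Thus $\sum_i[b]_i^2\ge cn\beta^2$, and (A.15) gives
$$
l_n(\hat\beta,\hat\alpha)\le C|\hat\beta|^{5/6}\sqrt{n\log n}+Cn^{1/10}-cn\hat\beta^2. \tag{A.19}
$$

**Proof of (II).** Take $J=\lceil n^{1/7}\log n\rceil$, $\beta=w_J$ and $N=n\beta/J^2$. Then
$$
N^{1/2}\asymp n^{1/7}\log^{-3/2}n,\qquad n\beta^2\asymp n^{1/7}\log^{-2}n=o(N^{1/2}).
$$

Begin with all $\Delta_i=1/n$. For $J\le j<2J$, let block $j$ consist of the cells contained in $[\log(j-\tfrac12),\log(j+\tfrac12)]$. The window $S_j$ meets at most $N'=\lceil CN\rceil$ cells. On each side of these, the block has of order $nJ^{-3}$ further cells, and $N'=o(nJ^{-3})$.

Each block has an alternative arrangement. Keep the cells meeting $S_j$ unchanged as sets. Redivide the part of the block to their left into $N'$ more cells, and the part to their right into $N'$ fewer, with equal $F_\beta$-masses within each part. This raises the indices of the cells meeting $S_j$ by $N'$ and changes nothing outside the block.

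If the two parts originally have $R$ and $R'$ cells, the increase in $\mathcal E$ is
$$
(R+N')\log\Big(1+\frac{N'}R\Big)+(R'-N')\log\Big(1-\frac{N'}{R'}\Big)\le\frac{N'^2}R+\frac{N'^2}{R'}.
$$
Whichever arrangements are chosen, $\mathcal E\le CJ^4N^2/n=Cn\beta^2$ and every $\Delta_i\ge1/(2n)$. Jensen's inequality and (A.16) then give $\sum_i[b]_i^2\le Cn\beta^2$.

Let $X_j$ and $X_j'$ be the values of $\sum_iZ_i[b_j]_i$ under the two arrangements of block $j$. These $2J$ variables use disjoint sets of signs, so they are independent, and $X_j$ and $X_j'$ have the same distribution. We have $0\le b_j\le C/J$. Also $b_j\ge c/J$ on $[\log j,\log j+\beta]$, an interval containing at least $cN$ cells. Hence $\operatorname{Var}X_j\asymp N/J^2$, and Khintchine's inequality gives
$$
E\max(X_j,X_j')=\tfrac12E|X_j-X_j'|\ge cN^{1/2}/J.
$$
Choose in each block the arrangement giving the larger value. The sum of these maxima has mean at least $cN^{1/2}$ and variance $O(N/J)$. It therefore exceeds $cN^{1/2}$, for a smaller $c$, with probability tending to one.

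The contribution of $b_0$ is $o(N^{1/2})$ by (A.18). The remainder $b-b_0-\sum_{J\le j<2J}b_j$ vanishes on every block, so its cell averages do not depend on our choices. Its contribution has mean zero and, by (A.16), variance $O(n\beta^2)$. Substituting into (A.15), we find that with probability tending to one,
$$
l_n(\hat\beta,\hat\alpha)\ge cn^{1/7}\log^{-3/2}n. \tag{A.20}
$$

**Proof of (III).** Comparing (A.19) with (A.20) gives
$$
|\hat\beta|^{5/6}\sqrt{n\log n}\ge c\max\big(n^{1/7}\log^{-3/2}n,\ n\hat\beta^2\big).
$$
Therefore
$$
cn^{-3/7}\log^{-12/5}n\le|\hat\beta|\le C(\log n/n)^{3/7}.
$$
Inserting the upper bound into (A.19) gives $l_n(\hat\beta,\hat\alpha)\le Cn^{1/7}\log^{6/7}n$. Together with (A.20), these bounds prove Theorem 3. ∎

## References

Andresen A. A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709. 2014.

Bickel PJ, Ritov Y. Local asymptotic normality of ranks and covariates in transformation models. In: *Festschrift for Lucien Le Cam*. Springer; 1997:43–54.

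Birgé L, Massart P. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*. 1993;97:113–150.

Hoff P, Basu S. Extended rank regression for all ordinal data. arXiv:2607.25006. 2026.

Li C, Tian Y, Zeng D, Shepherd BE. Asymptotic properties for cumulative probability models for continuous outcomes. *Mathematics*. 2023;11:4896. arXiv:2206.14426.

Liu Q, Shepherd BE, Li C, Harrell FE. Modeling continuous response variables using ordinal regression. *Statistics in Medicine*. 2017;36:4316–4335.

Murphy SA, Rossini AJ, van der Vaart AW. Maximum likelihood estimation in the proportional odds model. *Journal of the American Statistical Association*. 1997;92:968–976.

Neyman J, Scott EL. Consistent estimates based on partially consistent observations. *Econometrica*. 1948;16:1–32.

Ritov Y, Bickel PJ. Achieving information bounds in non and semiparametric models. *Annals of Statistics*. 1990;18:925–938.

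van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.

Wong WH, Shen X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*. 1995;23:339–362.

Wu H, Li C, Shepherd BE. Doubly robust estimators of quantile treatment effects with semiparametric cumulative probability models. arXiv:2607.27633. 2026.

Zeng D, Lin DY. Maximum likelihood estimation in semiparametric regression models with censored data. *Journal of the Royal Statistical Society, Series B*. 2007;69:507–564.
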